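# On the trade-off between centered and non-centered Gibbs samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the simplest normal random effects model, the convergence rates of the centered and non-centered Gibbs samplers add up to one. We show that one half of this identity is a general law for two-component samplers. If the parameter acts on the latent variables through a noncompact Lie group with finitely many components, and the prior is relatively invariant, then the two rates add up to at least one. The likelihood and the latent distribution need only yield a proper posterior. The inequality fails for compact groups and for a noncompact $p$-adic group. For location, scale and affine parameters, it holds under every prior up to an explicit error term.

*Keywords:* Convergence rate, Hierarchical model, Markov chain, Maximal correlation, Parametrization, Property (T)

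## 1. Introduction

A hierarchical model can usually be written in centered or non-centered form, and the two forms tend to produce good Gibbs samplers in opposite circumstances (Gelfand et al., 1995; Papaspiliopoulos et al., 2007; Yu and Meng, 2011). In this article, we ask whether both samplers can be fast at once. The question is suggested by the example that opens Román et al. (2014).

Let

$$Y_{ij}=\theta_i+\epsilon_{ij},\qquad \theta_i=\mu+u_i, \tag{1}$$

for $i=1,\dots,c$ and $j=1,\dots,m_i$, where the $u_i\sim \mathrm N(0,\sigma^2)$ and $\epsilon_{ij}\sim \mathrm N(0,\sigma_e^2)$ are independent. Take $m_i\equiv m$, known variances and a flat prior on $\mu$. Under the *centered parametrization* (CP), the Gibbs sampler has components $\mu$ and $\theta$. Under the *non-centered parametrization* (NCP), it has components $\mu$ and $u$. The rates of convergence (smaller is faster) are

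$$\rho_C=\frac{\sigma_e^2}{\sigma_e^2+m\sigma^2},\qquad \rho_N=\frac{m\sigma^2}{\sigma_e^2+m\sigma^2}.$$

The identity $\rho_C+\rho_N=1$ contains two statements. The one that is usually stressed is that a slow sampler has a fast counterpart, and this already fails for normal vectors (Yang and Liu, 2021). The other is that a fast sampler has a slow counterpart:

$$\rho_C+\rho_N\ge 1. \tag{2}$$

We show that (2) has nothing to do with normality.

Here is an overview. Suppose that $\theta=gu$, where the parameter $g$ belongs to a group $G$ that acts on the latent space. Examples are $\theta_i=\mu+u_i$, $\theta_i=\sigma u_i$, and $\theta_i=\mu+\Lambda u_i$ with $\Lambda$ an invertible matrix. The distribution of $u$ and the likelihood are arbitrary, subject to posterior propriety. Suppose that the prior is relatively invariant, as are the flat prior on a location and all power priors on a scale. For Lie groups with finitely many components, Theorem 1 states that (2) holds in every such model if and only if $G$ is noncompact. No moment, smoothness or sample size conditions are needed.

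For more general groups, a violation of (2) forces a fixed point property (Proposition 1), and violations do occur for $\mathrm{Sp}_4(\mathbb Q_p)$. Theorem 2 treats arbitrary priors on the Lie groups above that map homomorphically onto $\mathbb R$. It implies that, under any fixed continuous positive prior, (2) holds in the limit as the posterior of $g$ concentrates at a point.

The closest earlier results are exact rate formulas for normal models (Roberts and Sahu, 1997; Zanella and Roberts, 2021; Yang and Liu, 2021), from which (2) can be read off in the two-level cases with flat priors. Outside the normal family, Papaspiliopoulos and Roberts (2008) determine from the error tails whether each sampler is uniformly, geometrically or subgeometrically ergodic. Ascolani and Zanella (2024) analyze centered samplers as the number of groups grows. We know of no earlier inequality that links the two rates for a general likelihood.

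One special case is elementary. For a single random effect and a flat prior, $\theta$ and $u$ are independent a posteriori, a phenomenon exploited by Yu and Meng (2011). If $\mu=\theta-u$ has finite variance, then its squared correlations with $\theta$ and $u$ add up to one, which gives (2); compare Dembo et al. (2001). The work lies in allowing general actions, infinite variances and groups such as $\mathrm{SL}_d(\mathbb R)$, which have no additive coordinate.

Section 2 describes the models and proves three lemmas. Section 3 contains the main results, examples that show their limits, and an application to model (1) with unknown variances.

## 2. Background and preliminary results

Consider the two-component Gibbs sampler for a random pair $(V,W)$. The Markov operator of its $V$-chain, $f\mapsto E[E(f\mid W)\mid V]$, is self-adjoint. Its norm on mean-zero functions is the squared maximal correlation

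$$\rho(V;W)=\sup_{f}\frac{\operatorname{Var}E[f(V)\mid W]}{\operatorname{Var}f(V)}$$

(Liu et al., 1994). We call this number the rate of the sampler. Under the usual ergodicity assumptions, it is the $L^1$-rate of the marginal chain (Rosenthal, 2003, Proposition 2), and hence of the Gibbs chain (Román et al., 2014). Enlarging $V$ cannot decrease it. If $f=f(V)$ is square integrable with values in a separable Hilbert space, then summing over coordinates gives

$$E\big|E(f\mid W)\big|^2\le |Ef|^2+\rho(V;W)\,E|f|^2. \tag{3}$$

Let $G$ be a locally compact, second countable group with right Haar measure $dg$. A *$G$-model* consists of a measurable action of $G$ on a standard Borel space $\Theta$, a $\sigma$-finite measure $\nu$ on $\Theta$, a measurable likelihood $L\ge0$ on $\Theta$, and a possibly improper prior density $w$ on $G$. We always assume that the posterior

$$\pi(dg,du)\propto L(gu)\,w(g)\,dg\,\nu(du)$$

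is proper. The data are fixed and suppressed from the notation. With $(g,u)\sim\pi$ and $\theta=gu$, set

$$\rho_C=\rho(g;\theta),\qquad \rho_N=\rho(g;u).$$

The prior is *relatively invariant* if $w$ is a continuous homomorphism from $G$ into $(0,\infty)$. Left and right Haar measures are examples.

Our first lemma writes $g$ as a quotient of conditionally independent factors. The kernel in its proof is the Haar step of Liu and Wu (1999).

**Lemma 1.** *Suppose that the prior is relatively invariant. On an extended probability space, there are random elements $A,B\in G$ and $D\in\Theta$ such that*

*(i) $g=AB^{-1}$, $\theta=AD$ and $u=BD$;*

*(ii) $A$ and $B$ are conditionally independent given $D$;*

*(iii) the law of $g$ given $(A,D)$ is its law given $\theta$, and the law of $g$ given $(B,D)$ is its law given $u$.*

**Proof.** Let $Z(v)=\int L(hv)w(h)\,dh$. Where $0<Z(v)<\infty$, define $\kappa(v,dh)=L(hv)w(h)\,dh/Z(v)$. The law of $g$ given $u$ is $\kappa(u,\cdot)$. For $a\in G$ and $\varphi\ge0$,

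$$\int\varphi(ha)L(hav)w(h)\,dh=\frac1{w(a)}\int\varphi(h)L(hv)w(h)\,dh .$$

Hence the set $\{0<Z<\infty\}$ is $G$-invariant, and

$$h\sim\kappa(v,\cdot)\quad\Longrightarrow\quad ha^{-1}\sim\kappa(av,\cdot). \tag{4}$$

Given $u$, draw $g'$ from $\kappa(u,\cdot)$, independently of $g$. Put $A=g(g')^{-1}$, $B=(g')^{-1}$ and $D=g'u$, so that (i) holds.

The pairs $(B,D)$ and $(u,g')$ determine each other. Given either, $g$ has law $\kappa(u,\cdot)$, which is the second half of (iii). By (4), $A$ then has law $\kappa(D,\cdot)$, which gives (ii).

Finally, given $(g,u)$, (4) shows that $A^{-1}=g'g^{-1}$ has law $\kappa(\theta,\cdot)$. So $A$ and $g$ are conditionally independent given $\theta$. Since $(A,D)$ and $(A,\theta)$ determine each other, the first half of (iii) follows. $\square$

The next lemma will let us dispense with moment assumptions. When $P$ and $Q$ have the same law, it is equivalent to the bound on distance variance in Lyons (2013, Proposition 2.3). We need it for different laws, with no loss in the constant. The last step of our proof is the degree-counting argument for Mantel's theorem on triangle-free graphs.

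**Lemma 2.** *Let $P$ and $Q$ be independent random points of a bounded separable metric space, and let $d=d(P,Q)$. Then*

$$E d^2\le E\big[E(d\mid P)^2\big]+E\big[E(d\mid Q)^2\big].$$

**Proof.** We may assume that $m=Ed>0$. Let $(P_i,Q_i)$, $i=1,2,3$, be independent copies of $(P,Q)$, and put

$$d_{ij}=d(P_i,Q_j),\qquad a_i=d_{ii},\qquad \Delta_{ij}=a_i+a_j-d_{ij}-d_{ji}.$$

Expanding the square gives

$$\tfrac14E\Delta_{12}^2=Ed^2-E\big[E(d\mid P)^2\big]-E\big[E(d\mid Q)^2\big]+m^2 .$$

So we must show that $E\Delta_{12}^2\le4m^2$.

The triangle inequality gives $a_j\le d_{ji}+a_i+d_{ij}$, and hence $\Delta_{ij}\le2\min(a_i,a_j)$. Therefore

$$t_{ij}=\frac{\max(\Delta_{ij},0)}{2\sqrt{a_ia_j}}\in[0,1],$$

with the convention $0/0=0$. We claim that

$$t_{12}+t_{13}+t_{23}\le2. \tag{5}$$

This is clear if one term vanishes. Otherwise, label the pairs so that $0<a_1\le a_2\le a_3$. Adding the inequalities $a_3\le d_{31}+d_{21}+d_{23}$ and $a_3\le d_{32}+d_{12}+d_{13}$ yields

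$$\Delta_{12}+\Delta_{13}+\Delta_{23}\le2(a_1+a_2).$$

Let $S=(\Delta_{12}+\Delta_{13})/2\le2a_1$ and $r=\sqrt{a_1/a_2}$. Then

$$t_{12}+t_{13}+t_{23}\le\frac{S}{\sqrt{a_1a_2}}+\frac{a_1+a_2-S}{a_2}\le 2r+1-r^2\le2,$$

because the second expression is nondecreasing in $S$. This proves (5).

Let $\tilde E$ denote expectation after weighting by $a_1a_2a_3/m^3$. The three pairs remain independent and identically distributed. Put $\tau=\tilde Et_{12}$. Conditioning on the shared pair and applying Jensen's inequality shows that $\tilde E(t_{12}t_{13})$ and $\tilde E(t_{12}t_{23})$ are at least $\tau^2$. Multiplying (5) by $t_{12}$ therefore gives

$$\tilde Et_{12}^2\le2\tau-2\tau^2\le\tfrac12 .$$

Under the original law, $\Delta_{12}$ is symmetric about zero, since exchanging $Q_1$ and $Q_2$ changes its sign. Thus

$$E\Delta_{12}^2=8E(a_1a_2t_{12}^2)=8m^2\,\tilde Et_{12}^2\le4m^2.\qquad\square$$

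From now on, $\mathsf X$ denotes a real separable Hilbert space or a Hadamard manifold, that is, a complete, simply connected Riemannian manifold of nonpositive curvature. Write $\log_x$ for the inverse of the exponential map at $x$. In a Hilbert space, $\log_xx'=x'-x$. We use three standard facts.

- **(H1)** $|\log_xx'|=d(x,x')$ and $|\log_xx'-\log_xx''|\le d(x',x'')$.
- **(H2)** The function $d(x,x')^2$ is continuously differentiable, with gradient $-2\log_xx'$ in $x$.
- **(H3)** A random point $P$ with finite second moment has a unique barycenter $o$, and $Ed(P,x)^2\ge Ed(P,o)^2+d(o,x)^2$ for all $x$ (Sturm, 2003, Propositions 4.3 and 4.4).

**Lemma 3.** *If $P$ and $Q$ are independent random points of $\mathsf X$ with $Ed(P,Q)^2<\infty$, then*

$$Ed(P,Q)^2\le E\big|E(\log_PQ\mid P)\big|^2+E\big|E(\log_QP\mid Q)\big|^2 .$$

**Proof.** By Fubini's theorem, both points have finite second moments. Let $o$ be the barycenter of $P$. Independence and (H3) give

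$$Ed(P,Q)^2\ge Ed(P,o)^2+Ed(Q,o)^2. \tag{6}$$

Using $|a|^2\ge2\langle a,b\rangle-|b|^2$ with $b=\log_Po$, and then (H1), we obtain

$$E\big|E(\log_PQ\mid P)\big|^2\ge E\big[|\log_PQ|^2-|\log_PQ-\log_Po|^2\big]\ge Ed(P,Q)^2-Ed(Q,o)^2 .$$

In the same way, $E|E(\log_QP\mid Q)|^2\ge Ed(P,Q)^2-Ed(P,o)^2$. Add the two bounds and apply (6). $\square$

## 3. The main results

### 3.1. Relatively invariant priors

We first show that a violation of (2) produces fixed points. The idea that spectral gaps can force fixed points goes back to Garland (1973). It was developed for Hilbert spaces by Żuk (2003), among others, and for curved spaces by Wang (1998) and Izeki and Nayatani (2005). Our threshold corresponds to the right-angled case of the three-subgroup criterion of Ershov and Jaikin-Zapirain (2010) and Kassabov (2011). Steps 2 and 3 below adapt this method to posterior distributions. Step 1 supplies the finiteness of the energy, which is automatic in the usual cocompact setting.

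**Proposition 1.** *Suppose that a $G$-model with a relatively invariant prior has $\rho_C+\rho_N<1$. Let $G$ act continuously and isometrically on $\mathsf X$. Then the posterior of $g$ is carried by one coset of an open subgroup that fixes a point of $\mathsf X$.*

**Proof.** Put $\delta=1-\rho_C-\rho_N>0$, and define

$$F(x_1,x_2)=\big\{Ed(x_1,gx_2)^2\big\}^{1/2},\qquad x_1,x_2\in\mathsf X .$$

Fix $x_1,x_2$, and take $A,B,D$ from Lemma 1. The points $P=A^{-1}x_1$ and $Q=B^{-1}x_2$ are conditionally independent given $D$, and $d(x_1,gx_2)=d(P,Q)$.

*Step 1: $F$ is finite.* For $T>0$, let $f=\min\{d(x_1,gx_2),T\}$. Apply Lemma 2, conditionally on $D$, to the metric $\min(d,T)$. By Lemma 1, averaging $f$ over $Q$ gives $E(f\mid\theta)$, and averaging it over $P$ gives $E(f\mid u)$. Together with (3), this yields

$$Ef^2\le E\big[E(f\mid\theta)^2\big]+E\big[E(f\mid u)^2\big]\le2(Ef)^2+(1-\delta)Ef^2 .$$

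Thus $Ef\ge\sqrt{\delta/2}\,\|f\|_2$. Choose $K$ such that $\Pr\{d(x_1,gx_2)>K\}\le\delta/8$. The Cauchy–Schwarz inequality gives $Ef\le K+\sqrt{\delta/8}\,\|f\|_2$. Hence $\|f\|_2\le K\sqrt{8/\delta}$ for every $T$, and $F(x_1,x_2)<\infty$. By Minkowski's inequality, $F$ is Lipschitz.

*Step 2: $F$ is steep wherever it is positive.* Let

$$\xi_1=\log_{x_1}(gx_2),\qquad \xi_2=\log_{x_2}(g^{-1}x_1).$$

Each is a function of $g$ with values in a fixed Hilbert space, and $E|\xi_i|^2=F^2$. The differential of the isometry $A$ at $P$ is a linear isometry that takes $\log_PQ$ to $\xi_1$. So Lemma 1 gives

$$|E(\xi_1\mid\theta)|=|E(\xi_1\mid A,D)|=|E(\log_PQ\mid P,D)|.$$

Using $B$ in the same way, $|E(\xi_2\mid u)|=|E(\log_QP\mid Q,D)|$. Lemma 3, applied conditionally on $D$, and (3) now imply that

$$F^2\le E|E(\xi_1\mid\theta)|^2+E|E(\xi_2\mid u)|^2\le|E\xi_1|^2+|E\xi_2|^2+(1-\delta)F^2 .$$

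Hence the tangent vector $\zeta=(E\xi_1,E\xi_2)$ of $\mathsf X\times\mathsf X$ satisfies $|\zeta|\ge\sqrt\delta\,F$.

By (H2) and dominated convergence, the derivative of $F^2$ along a geodesic with initial velocity $v$ is $-2\langle\zeta,v\rangle$. So, if $F(x_1,x_2)>0$, the derivative of $F$ in the direction $\zeta/|\zeta|$ is $-|\zeta|/F\le-\sqrt\delta$.

*Step 3: $F$ has a zero.* The function $F$ is continuous and nonnegative on a complete metric space. The variational principle of Ekeland (1974) provides a point $\mathbf x=(x_1,x_2)$ such that

$$F(\mathbf x')\ge F(\mathbf x)-\tfrac12\sqrt\delta\,d(\mathbf x,\mathbf x')\quad\text{for all }\mathbf x'.$$

By Step 2, $F(\mathbf x)=0$. Thus $gx_2=x_1$ almost surely, and the posterior is carried by a coset of the stabilizer of $x_2$. Since the posterior has a density, this subgroup has positive Haar measure. It is therefore open, by the Steinhaus–Weil theorem. $\square$

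The group $G$ has Kazhdan's property (T) if and only if each of its continuous isometric actions on a real Hilbert space has a fixed point (Bekka et al., 2008, Theorem 2.12.4). Separable spaces suffice, since one may restrict to the closed affine span of an orbit. So Proposition 1 gives (2), under a relatively invariant prior, for every group without property (T), provided that the posterior is not confined to a coset of a proper open subgroup. Curved spaces are needed for groups such as $\mathrm{SL}_3(\mathbb R)$, which do have property (T).

**Theorem 1.** *Let $G$ be a Lie group with finitely many connected components. Then $\rho_C+\rho_N\ge1$ for every $G$-model with a relatively invariant prior if and only if $G$ is noncompact.*

**Proof.** If $G$ is compact, take $\Theta=G$, $L\equiv1$, $w\equiv1$, and let $\nu$ be Haar measure. Then $g$ is independent of $u$ and also of $gu$, so both rates are zero.

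Now let $G$ be noncompact. We first find an action on some $\mathsf X$ with no fixed point. Let $\mathfrak s$ be the quotient of the Lie algebra of $G$ by its solvable radical, and consider the adjoint representation of $G$ on $\mathfrak s$.

Suppose that this representation preserves no inner product. Then $G$ has no fixed point in the space of inner products on $\mathfrak s$. With its affine-invariant metric, this space of positive definite matrices is a Hadamard manifold on which $G$ acts isometrically.

Otherwise, $\mathfrak s$ is zero or compact semisimple. By Weyl's theorem, the identity component of $G$ is compact modulo its solvable radical, so $G$ is amenable. An amenable group with property (T) is compact (Bekka et al., 2008, Theorem 1.1.6). Hence $G$ acts on a Hilbert space with no fixed point.

Suppose that some model has $\rho_C+\rho_N<1$. By Proposition 1, a point of the space just constructed has an open stabilizer. An open subgroup contains the identity component, so this point has a finite orbit. The barycenter of the uniform distribution on that orbit is fixed by $G$, a contradiction. $\square$

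### 3.2. General priors

Some condition on the prior is needed. In (1), take $c=m=1$, $\sigma^2=\sigma_e^2=1$ and a $\mathrm N(0,1/\tau)$ prior on $\mu$. Then $\rho_C+\rho_N=1/(1+\tau)$. The next result shows that the deficit is small whenever the prior is nearly constant on the scale of the posterior.

We write $|U|$ for the left Haar measure of $U$. The use of complex exponentials to bound a maximal correlation without moments is familiar from sums of independent variables (Bryc et al., 2005).

**Theorem 2.** *Let $G$ be a Lie group with finitely many components that admits a nonzero continuous homomorphism $\psi:G\to\mathbb R$. Consider a $G$-model with any prior density $w$. Fix $g_0\in G$ and a compact neighborhood $U$ of the identity, and put*

$$k=\inf_{h\in UU^{-1}}w(hg_0),\qquad \varepsilon=1-E\left[\frac{k}{w(g)}\,\frac{|U\cap gg_0^{-1}U|}{|U|}\right].$$

*Then $\rho_C+\rho_N\ge1-6\sqrt\varepsilon$.*

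The hypothesis on $G$ covers location, scale, affine and general linear groups, with $\psi$ a coordinate or $\log|\det|$.

**Proof.** Replacing $(g,u)$ by $(gg_0^{-1},g_0u)$ changes neither rate, so we take $g_0$ to be the identity. We may also assume that $\varepsilon<1/8$.

Let $B$ be uniform on $U$ for left Haar measure, independent of $(g,u)$. Put $A=gB$ and $D=B^{-1}u$, so that $g=AB^{-1}$, $\theta=AD$ and $u=BD$. The weight $k1_U(A)/w(g)$ lies in $[0,1]$, because $A\in U$ implies $g\in UU^{-1}$. Its mean is $1-\varepsilon$. Let $E_*$ denote expectation under the normalized weighted law.

By the right invariance of $dg$, the weighted law of $(A,B,u)$ is proportional to

$$1_U(A)\,L(AD)\,dA\times\mathrm{Unif}_U(dB)\,\nu(du).$$

Given $(B,u)$, the law of $A$ depends only on $D$. So $A$ and $B$ are conditionally independent given $D$ under $E_*$.

Let $C$ be either $A$ or $B$. Before normalization, the weighted law of $(g,u,C)$ is dominated by $\pi\times\mathrm{Unif}_U$. For $C=B$, this holds because the weight is at most one. For $C=A$, we also use that $A$ is uniform on $gU$ given $(g,u)$ and that the weight vanishes unless $A\in U$. The missing mass is $\varepsilon$. Hence, for any function $\varphi$ with values in $[0,4]$,

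$$E\varphi(g,u,B)\le(1-\varepsilon)E_*\varphi(g,u,C)+4\varepsilon. \tag{7}$$

Fix $\eta\in(0,1)$. The kernel of $\psi$ has infinite index, so it is not open and is therefore null. Thus $\psi(g)$ has no atoms. By Wiener's lemma, the modulus of its characteristic function has infimum zero. By continuity, we can choose $t$ such that $\chi=e^{it\psi}$ satisfies $|E\chi(g)|=1-\eta$. Then $\operatorname{Var}\chi(g)=\eta(2-\eta)$.

Put $\alpha(D)=E_*[\chi(A)\mid D]$ and $\beta(D)=E_*[\chi(B)\mid D]$, using versions bounded by one. Apply (7) with $C=A$ and

$$\varphi(g,u,h)=\big|\chi(g)-\chi(h)\,\overline{\beta(h^{-1}gu)}\big|^2 .$$

For fixed $h$, this is the squared error of a predictor of $\chi(g)$ based on $\theta$. Its mean is therefore at least $(1-\rho_C)\operatorname{Var}\chi(g)$. Since $\varphi(g,u,A)=|\chi(B)-\beta(D)|^2$, we obtain

$$(1-\rho_C)\,\eta(2-\eta)\le(1-\varepsilon)\big(1-E_*|\beta|^2\big)+4\varepsilon .$$

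Taking $C=B$ and $\varphi(g,u,h)=|\chi(g)-\alpha(h^{-1}u)\overline{\chi(h)}|^2$ gives the same bound with $\rho_N$ and $\alpha$ in place of $\rho_C$ and $\beta$. Moreover,

$$E_*(|\alpha|^2+|\beta|^2)\ge2|E_*(\alpha\bar\beta)|=2|E_*\chi(g)|\ge\frac{2(1-\eta-\varepsilon)}{1-\varepsilon}.$$

Adding the two bounds yields $(2-\rho_C-\rho_N)\,\eta(2-\eta)\le2\eta+8\varepsilon$. Consequently,

$$\rho_C+\rho_N\ge1-\frac{\eta^2+8\varepsilon}{\eta(2-\eta)}\ge1-\eta-\frac{8\varepsilon}{\eta}.$$

Let $\eta\to\sqrt{8\varepsilon}$, and note that $2\sqrt8<6$. $\square$

**Corollary 1.** *Let $G$ be as in Theorem 2, and let $w$ be continuous and positive at $g_0$. For any sequence of $G$-models with prior $w$ in which the posterior of $g$ converges weakly to the point mass at $g_0$,*

$$\liminf\,(\rho_C+\rho_N)\ge1.$$

**Proof.** For fixed $U$, the integrand in the definition of $\varepsilon$ lies in $[0,1]$ and is continuous at $g_0$. Hence $\varepsilon\to1-k/w(g_0)$. This limit tends to zero as $U$ shrinks to the identity. $\square$

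The latent spaces and likelihoods may vary freely along the sequence. Neither asymptotic normality nor a rate of concentration is assumed.

### 3.3. Sharpness

**Example 1.** For $G=\mathbb R$ with a flat prior, every pair of rates in $(0,1)^2$ that satisfies (2) occurs. Model (1) gives the pairs with sum one. For the others, let $u_i\sim\mathrm N(0,\sigma_i^2)$, $i=1,2$, be independent, and observe only $Y=\theta_1+\epsilon$, with $\epsilon\sim\mathrm N(0,\sigma_e^2)$. The posterior is normal, so each rate is one minus the ratio of the conditional to the marginal variance of $\mu$. This gives

$$\rho_N=\frac{\sigma_1^2}{\sigma_1^2+\sigma_e^2},\qquad \rho_C=1-\frac{\sigma_2^2}{\sigma_1^2+\sigma_2^2}\,\rho_N,$$

and these pairs fill the rest of the region.

**Example 2.** Outside the class of Lie groups, noncompactness is not enough, even if the posterior is not confined to a coset of a proper subgroup. Let $G=\mathrm{Sp}_4(\mathbb Q_p)$, with $p$ prime. We use the following facts about its Bruhat–Tits building (Garrett, 1997).

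The building is a locally finite two-dimensional simplicial complex with three types of vertex. The group $G$ is unimodular, preserves types and is transitive on triangles. The vertices $v_0,v_1,v_2$ of a triangle can be labeled so that the link of $v_0$ is complete bipartite, while the links of $v_1$ and $v_2$ are incidence graphs of generalized quadrangles of order $(p,p)$. The stabilizers $K_i$ of the $v_i$ are compact and open, and $K_1\cup K_2$ generates $G$.

The incidence matrix of such a quadrangle has singular values $p+1$ (which is simple), $\sqrt{2p}$ and $0$ (Godsil and Royle, 2001, Chapter 10). So the two ends of a uniformly chosen edge of the link have squared maximal correlation $2p/(p+1)^2$.

Take $\Theta=Gv_0$ and $w\equiv1$. Let $\nu$ be uniform on the neighbors of $v_2$ in $\Theta$, and let $L$ be the indicator of the neighbors of $v_1$. The posterior is proper. It is invariant under

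$$(g,u)\mapsto(k_1gk_2^{-1},k_2u),\qquad k_1\in K_1,\ k_2\in K_2.$$

The vertex $\theta$ is adjacent to $v_1$ and to $gv_2$, and its link is complete bipartite. Hence $(v_1,\theta,gv_2)$ is a triangle. By $K_1$-invariance, $(\theta,gv_2)$ is a uniform edge of the link of $v_1$. By $K_2$-invariance, given this edge, $g$ is uniform on the coset $gK_2$, which depends only on $gv_2$. Thus $\rho_C=\rho(gv_2;\theta)$. The same reasoning applies to the triangle $(g^{-1}v_1,u,v_2)$, so

$$\rho_C=\rho_N=\frac{2p}{(p+1)^2}<\frac12 .$$

The support of $g$ contains $K_1\cup K_2$, and both rates tend to zero as $p\to\infty$. For $\mathrm{Sp}_4(\mathbb R)$, by contrast, Theorem 1 shows that one of the rates is always at least $1/2$ under the Haar prior.

### 3.4. The one-way model with unknown variances

Return to (1), with arbitrary $m_i$ and with prior density $(\sigma^2)^{-a-1}(\sigma_e^2)^{-b-1}$ for $(\mu,\sigma^2,\sigma_e^2)$. The default prior has $a=-1/2$ and $b=0$.

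Román et al. (2014) show that the sampler with components $(\sigma^2,\sigma_e^2)$ and $(\mu,\theta)$ has the same rate as the one with components $(\sigma^2,\sigma_e^2)$ and $(\mu,u)$. Call this rate $\rho$. Their result does not cover the standardization $z_i=u_i/\sigma$, which involves both components. Let $\rho'$ be the rate of the sampler with components $(\sigma^2,\sigma_e^2)$ and $(\mu,z)$.

**Corollary 2.** *Whenever the posterior is proper, $\rho+\rho'\ge1$. The same inequality holds for the two samplers that alternate $(\mu,\sigma^2,\sigma_e^2)$ with $\theta$ and with $z$, respectively.*

**Proof.** Integrate $\sigma_e^2$ into the likelihood. Let $G=(0,\infty)$ act by $\sigma\cdot(\mu,z)=(\mu,\sigma z)$, and let $\nu$ be the product of Lebesgue measure and the prior law of $z$. The prior on $\sigma$ is proportional to $\sigma^{-2a}\,d\sigma/\sigma$, which is relatively invariant. Theorem 1 gives

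$$\rho\big(\sigma;(\mu,u)\big)+\rho\big(\sigma;(\mu,z)\big)\ge1 .$$

Adjoining $\sigma_e^2$ to the first component cannot decrease either term.

For the second statement, argue in the same way with the affine group, acting by $(\mu,\sigma)\cdot z=(\mu+\sigma z_i)_{i=1}^c$. Its right Haar measure is $d\mu\,d\sigma/\sigma$, so again $w=\sigma^{-2a}$. $\square$

The proof does not use normality. It applies equally to heavy-tailed or dependent random effects, and to binary or count responses.
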